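\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,bm,upgreek}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\gr}{\bm g_r}
\newcommand{\gc}{\bm g_c}
\newcommand{\gp}{\bm g_r^{\perp}}
\newcommand{\dhat}{\hat\delta}
\newcommand{\cN}{\mathcal N}
\newcommand{\Xcr}{\Xi_{\mathrm{cr}}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\pf}{\noindent\emph{Proof.} }
\newcommand{\done}{\hfill$\blacksquare$}

\title{\LARGE\bf Which Side of the Boundary? The Sign and Exact Rate of the Constraint Residual in Boundary-Seeking Policy Gradient}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Boundary-Seeking Policy Gradient (BSPG) steers the cost of a policy to its budget by a rule that treats slack and violation alike. We ask on which side of the boundary its iterates end up. For tabular softmax policies with exact gradients, the answer depends on the problem alone. In every nondegenerate constrained MDP, each run that comes near the boundary with a small constant step size has a constraint residual asymptotic to a positive multiple of $\Xi/t^3$, for an explicit index $\Xi$ of the optimal policy. If $\Xi>0$, all but finitely many iterates are infeasible, whatever the starting side or the attraction gain. This is the case for all sufficiently tight budgets when the least-cost policy is unique. With Gaussian rewards and costs it is the case, in expectation, for more than half of the active budgets under every transition kernel. The cubic rate separates BSPG from its Lagrangian counterparts: with at least three actions, generically no dual-ascent or PID multiplier attains a residual $o(t^{-2})$. The critic-based residual estimate used in BSPG can forfeit this advantage and reverse the side. A vanishing margin restores feasibility at no leading-order cost in reward.
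\end{abstract}

\section{Introduction}
Safe reinforcement learning is usually posed as a Constrained Markov Decision Process (CMDP), in which reward is maximized under a budget on expected cost \cite{altman}. When the budget binds, the optimal policy spends all of it. An algorithm can then converge to the optimum although none of its late iterates is feasible.

Fan, Zhu, Zhang and Wei \cite{fan} build this structure into their method, BSPG. It ascends the reward along a level set of the cost and adds a normal step proportional to the residual $\delta=J_c-d$. They prove that $\delta_t\to0$ from either side, with an $O(1/\sqrt T)$ bound on the mean squared residual over $T$ steps, and they stress the symmetry of the mechanism. Their Lyapunov function $\delta^2/2$ cannot detect the sign of the residual. Yet the sign decides whether the current policy meets the constraint.

We show that the iterates break the symmetry. A tangential step preserves cost only to first order. The normal step erases the initial residual quickly, while the second-order error persists as softmax slowly removes the suboptimal actions. That error has an asymptotic sign, which we compute. Our contributions, stated here for constant steps, are:
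\begin{enumerate}
\item We find the limit of $t^3\delta_t$. Its sign is that of an index $\Xi$ that involves neither the initialization nor any hyperparameter.
\item We show that the infeasible side is the common one. It is selected at tight budgets, and at a majority of budgets in Gaussian problems. In two-action contextual bandits the share is exactly $1-1/\uppi\approx0.68$.
\item We prove that learned multipliers generically cannot beat the order $t^{-2}$, so BSPG tracks the boundary a full order more tightly.
\item We find the limit of $t^2\delta_t$ under the residual estimator of \cite{fan}, and under a margin that restores feasibility.
\end{enumerate}

\section{Related Work}
\textbf{Last-iterate methods for CMDPs} include regularized and optimistic primal--dual schemes \cite{ding,montenegro}, and recent augmented Lagrangian and dual-descent schemes \cite{lu1,lu2}. These works give upper bounds on the violation. To our knowledge, neither the eventual sign nor the exact order of the residual has been determined for a constrained softmax gradient method. Other policy updates can converge linearly \cite{ding}, so our separation concerns methods that share the plain softmax gradient step.

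\textbf{Softmax policy gradient} without constraints converges globally \cite{agarwal} at rate $\Theta(1/t)$ \cite{mei,liu}, possibly after an exponentially long transient \cite{li}. As in \cite{agarwal}, we exploit the conservation of the sum of the logits in each state. We need the exact constant for every suboptimal action, because these actions contribute to the residual with different signs.

\textbf{Landing methods} use the same tangential and normal splitting for equality constraints \cite{schechtman,ablin,goyens}. Our preliminary convergence lemma uses Fletcher's merit function, as in \cite{ablin}. That tangent steps leave a curved constraint at second order is the classical source of the Maratos effect \cite{nocedal}. Quadratic feasibility margins appear in moving-balls methods \cite{auslender} and in anytime safe reinforcement learning \cite{mestres}. Our margin borrows this idea.

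\section{Preliminaries}
The CMDP has $n$ states and $m$ actions with $n(m-1)\ge2$, kernel $P$, discount $\gamma\in(0,1)$, initial distribution $\mu_0>0$, reward $r$, cost $c$ and budget $d$. Let
\[
x^\pi(s,a)=\sum_{j\ge0}\gamma^j\Pr\nolimits_\pi(s_j=s,a_j=a)
\]
and $x^\pi(s)=\sum_ax^\pi(s,a)$. The map $\pi\mapsto x^\pi$ identifies the stationary policies with a polytope $X$, defined by $x\ge0$ and $n$ flow equations \cite{altman}. For $k\in\{r,c\}$ put $J_k(\pi)=\inner{x^\pi}{k}$, and let $V_k^\pi$ and $A_k^\pi$ be the value and advantage functions. We write $P_\pi$ for the state transition matrix, $\delta=J_c-d$ for the residual, and $X_d=X\cap\{\delta=0\}$.

Policies are tabular softmax, $\pi_\theta(a|s)\propto e^{\theta(s,a)}$. We use the standard gradient and performance-difference identities \cite{agarwal}:
\begin{align}
\bm g_k(s,a)=\partial J_k/\partial\theta(s,a)&=x^\pi(s,a)A_k^\pi(s,a),\label{eq:grad}\\
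J_k(\pi')-J_k(\pi)&=\inner{x^{\pi'}}{A_k^\pi}.\label{eq:pd}
\end{align}
Formula \eqref{eq:grad} extends $\bm g_k$ smoothly to all policies. Its entries sum to zero in each state. Where $\gc\ne0$, define
\[
\bar\lambda=\inner{\gr}{\gc}/\norm{\gc}^2,\qquad \gp=\gr-\bar\lambda\gc .
\]
A budget is \emph{active} if $d>d_{\min}=\min J_c$ and every maximizer of $J_r$ has cost above $d$.

\begin{assumption}[Nondegeneracy]\label{asm:gen}
The budget is active, no deterministic policy has cost $d$, and distinct vertices of $X_d$ have distinct rewards.
\end{assumption}

The second condition excludes finitely many $d$. Given $c$ and $d$, the third excludes finitely many hyperplanes of rewards.

\section{The Side Index}
We first describe the optimum and define the quantity that selects the side.

\begin{lemma}\label{lem:vertex}
Under Assumption~\ref{asm:gen}:
\begin{enumerate}
\item[(a)] $\gc(\pi)\neq0$ unless $J_c(\pi)$ is the cost of a deterministic policy.
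\item[(b)] The policies with $\delta=0$ and $\gp=0$ are the vertices of $X_d$. Each mixes two actions in one state and is deterministic elsewhere.
\item[(c)] At the vertex $\pi^*$ of largest reward, $A_r-\bar\lambda A_c$ is zero on the support and negative off it.
\end{enumerate}
\end{lemma}
\pf If $\gc=0$, then $A_c^\pi$ vanishes on the support of $\pi$. By \eqref{eq:pd}, a deterministic policy within that support has the same cost. This gives (a).

A vertex of $X_d$ has at most $n+1$ positive entries, has at least one per state, and is not deterministic. So it has the stated form. Both gradients are then supported on the two mixed actions with opposite entries, so $\gp=0$. Conversely, if $\gp=0$, then $A_r-\bar\lambda A_c$ vanishes on the support. By \eqref{eq:pd}, $J_r$ is constant on the smallest face of $X_d$ containing the policy, so that face is a vertex.

For (c), give one unused pair a small probability and adjust the mixing probability to restore $\delta=0$. This is possible because $\gc\ne0$. The reward strictly decreases, and \eqref{eq:pd} gives the sign. \done

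Let $\pi^*$ mix the actions $a_+,a_-$ in the state $s^*$. Stars denote quantities at $\pi^*$, and $\lambda^*=\bar\lambda(\pi^*)$. Let $\cN$ be the set of pairs that $\pi^*$ does not use, and let $\Delta=\lambda^*A_c^*-A_r^*$, which is positive on $\cN$ and zero elsewhere. By \eqref{eq:pd},
\begin{equation}
J_r^*-J_r(\pi)=\inner{x^\pi}{\Delta}-\lambda^*\delta(\pi).\label{eq:gap}
\end{equation}
Taking $\pi$ to be a reward maximizer shows $\lambda^*>0$, so $\pi^*$ is the unique solution of the CMDP.

Let $k_s$ be the number of actions used in $s$, so $k_{s^*}=2$ and $k_s=1$ otherwise. The \emph{side index} is
\begin{equation}
\Xi=\sum_s\Xi_s,\qquad
\Xi_s=\frac{k_s}{m}\sum_{a:(s,a)\in\cN}\frac{A_c^*(s,a)}{\Delta(s,a)}.\label{eq:index}
\end{equation}
We also put $W_s=k_s(m-k_s)/m$ and $W=\sum_sW_s>0$. The index is positive when the discarded actions, weighted by their inverse gaps, cost more than the retained ones. Theorem~\ref{thm:side} shows that BSPG then ends on the infeasible side. The next two results say how often this happens.

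\begin{proposition}[Tight budgets]\label{prop:tight}
Suppose $J_c$ has a unique minimizer. There is $d_1>d_{\min}$ such that $\Xi>0$ for every $d<d_1$ and every reward satisfying Assumption~\ref{asm:gen}.
\end{proposition}
\pf The minimizer $\pi^0$ is deterministic, and by \eqref{eq:pd} and uniqueness, $A_c^{\pi^0}>0$ off its support. By compactness, every policy with cost close enough to $d_{\min}$ is close to $\pi^0$. Such a policy uses all the actions of $\pi^0$ and has positive cost advantage at all other pairs. Every term of \eqref{eq:index} is then positive. \done

\begin{theorem}[Gaussian problems]\label{thm:gauss}
Fix any $P,\gamma,\mu_0$ as above, and let the entries of $r$ and $c$ be independent standard Gaussians. Let $\mathcal D$ be the interval of active budgets and $|\cdot|$ Lebesgue measure. Then
\[
\frac{\mathbb E\,|\{d\in\mathcal D:\Xi>0\}|}{\mathbb E\,|\mathcal D|}>\frac12 .
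\]
If $m=2$ and the transitions do not depend on the action, the ratio equals $1-1/\uppi$ for every $n\ge2$.
\end{theorem}
\pf Consider the polygon of attainable pairs $(J_c,J_r)$. At a boundary point, write the outward normal as $\bm n=(-\sin\phi,\cos\phi)$ and put $\bm t=(\cos\phi,\sin\phi)$. The proof of Lemma~\ref{lem:vertex} does not use that $d$ is active. By Fubini's theorem it therefore applies, with $r$ or $-r$, at almost every boundary point, almost surely. At the policy attaining that point, let $\bm a=(A_c,A_r)$ and
\[
\chi=\frac1W\sum_{(s,a)\in\cN}\frac{k_s}{m}\,
\frac{\inner{\bm a(s,a)}{\bm t}}{-\inner{\bm a(s,a)}{\bm n}} .
\]
Active budgets correspond to $0<\phi<\uppi/2$. There $\lambda^*=\tan\phi$, $\Delta=-\inner{\bm a}{\bm n}/\cos\phi$, and $A_c=\inner{\bm a}{\bm t}\cos\phi-\inner{\bm a}{\bm n}\sin\phi$. Hence
\[
\Xi=W\cos^2\!\phi\,(\chi+\tan\phi).
\]

Push arc length forward to the pair $(\phi,\chi)$ and take expectations. This gives a finite measure. Rotating all pairs $(c(s,a),r(s,a))$ by one angle preserves their law, shifts $\phi$ and fixes $\chi$. So the measure is a product $\mathrm d\phi\otimes\mathsf m$. The reflection $c\mapsto-c$ preserves the law and negates $\chi$, so $\mathsf m$ is symmetric. Normalize $\mathsf m$ to mass one. Budget length is $\cos\phi$ times arc length, so the ratio is
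\[
\frac12\int_0^{\uppi/2}\bigl(1+\mathsf m\{|\chi|<\tan\phi\}\bigr)\cos\phi\,\mathrm d\phi>\frac12 .
\]

In the special case, the vectors of cost and reward differences between the two actions are independent isotropic Gaussians, one per state. Each edge of the polygon is a fixed multiple of one of them. Given that vector, $\chi$ is the mean of $n-1$ independent standard Cauchy variables, so $\mathsf m$ is standard Cauchy. The ratio is $\int_0^{\uppi/2}(\frac12+\frac\phi\uppi)\cos\phi\,\mathrm d\phi=1-1/\uppi$. \done

\section{BSPG and Its Residual Signal}
\subsection{The Update}
Given a gain $\eta>0$, a stabilizer $\varepsilon\ge0$ and a residual signal $\dhat_t$, the update of \cite{fan} is
\begin{gather}
\theta_{t+1}=\theta_t+\alpha_tu_t,\qquad u_t=\gr-\lambda_t\gc,\label{eq:update}\\
\lambda_t=\bar\lambda+\frac{\eta\dhat_t}{\norm{\gc}+\varepsilon},\label{eq:mult}
\end{gather}
with all quantities evaluated at $\pi_t=\pi_{\theta_t}$. It satisfies
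\begin{equation}
\inner{\gc}{u_t}=-\kappa_t\dhat_t,\qquad
\kappa_t=\frac{\eta\norm{\gc}^2}{\norm{\gc}+\varepsilon}.\label{eq:normal}
\end{equation}
Let $\kappa>0$ be the value of this last expression at $\pi^*$. The ideal method uses $\dhat_t=\delta_t$.

\subsection{The Critic-Based Estimate}
The implementation in \cite{fan} evaluates a cost critic $\hat V_t$ at the initial states and adds a calibration term. We read that term as the mean difference between the returns and the critic over the visited states, so that it vanishes for an exact critic. In expectation,
\begin{equation}
\dhat_t=\delta_t+(\mu_0-\nu_t)^\top e_t,\qquad e_t=\hat V_t-V_c^{\pi_t}.\label{eq:est}
\end{equation}
Here $\nu_t=\nu(\pi_t)$ is the state distribution of the batch, and setting $\nu\equiv0$ removes the calibration. The critic is fitted to the policy that collected the batch. We model this by
\begin{equation}
\hat V_{t+1}=V_c^{\pi_t}+B(\pi_t)e_t,\qquad \norm{B}_\infty\le q<1,\label{eq:critic}
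\end{equation}
with $\nu$ and $B$ continuous in the policy. A tabular fit to expected Monte Carlo returns has $B=0$. A fit to expected GAE targets with parameter $\beta$ has $B=\gamma(1-\beta)(I-\gamma\beta P_\pi)^{-1}P_\pi$.

Put $f(s)=\Xi_s/x^*(s)$ for $s\ne s^*$ and $f(s^*)=(\Xi_{s^*}-\Xi)/x^*(s^*)$. The \emph{critic index} is
\[
\Xcr=(\nu^*-\mu_0)^\top(I-B^*)^{-1}Y,\quad Y=(I-\gamma P_{\pi^*})^{-1}f .
\]
Without a critic we set $e_t=0$ and $\Xcr=0$.

\subsection{A Vanishing Margin}
We also consider adding $\sigma\norm{\gp}^2$ to either signal, with $\sigma>0$. This needs no further gradient evaluation. Unless stated otherwise, $\sigma=0$.

\section{Theoretical Analysis}
We now determine the residual for each signal and compare it with that of learned multipliers. The proofs are in the Appendix.

\begin{assumption}[Step sizes]\label{asm:step}
$\alpha_t=\alpha(t+1)^{-p}$ with $\alpha>0$ and $0\le p<1$. We write $T_t=\sum_{j<t}\alpha_j$.
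\end{assumption}

Fix any $D>0$ smaller than the distance from $d$ to the costs of the deterministic policies. The proofs supply a constant $\bar\alpha>0$ that depends only on the CMDP and on $D,\eta,\varepsilon,q,\sigma$.

\begin{assumption}[Entry]\label{asm:entry}
At some time $t_0$, $\alpha_{t_0}\le\bar\alpha$, $|\delta_{t_0}|\le D$ and $\norm{e_{t_0}}_\infty\le D/4$.
\end{assumption}

The policy at time $t_0$ may lie on either side and may be far from $\pi^*$. For the ideal method with $p>0$ or $\alpha\le\bar\alpha$, the assumption holds for every run with $\liminf|\delta_t|=0$.

\begin{theorem}[Side Selection]\label{thm:side}
Under Assumptions~\ref{asm:gen}--\ref{asm:entry}, BSPG with $\dhat_t=\delta_t$ satisfies
\begin{gather}
\lim_{t\to\infty}\frac{T_t^3}{\alpha_t}\,\delta_t=\frac{\Xi}{2\kappa},\label{eq:law}\\
\lim_{t\to\infty}T_t\bigl(J_r^*-J_r(\pi_t)\bigr)=W.\label{eq:reward}
\end{gather}
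Thus all late iterates are infeasible if $\Xi>0$, and strictly feasible if $\Xi<0$.
\end{theorem}

For constant steps, $t^3\delta_t\to\Xi/(2\kappa\alpha^2)$. Raising the gain shrinks the violation but does not remove it. By \eqref{eq:reward}, the late infeasible iterates also earn less than the feasible policy $\pi^*$.

To compare, call a multiplier sequence \emph{learned} if there are a sequence $I_t$ and a constant $K$ with
\begin{equation}
|I_t-I_{t-1}|+|\lambda_t-I_t|\le K\bigl(|\delta_t|+|\delta_{t-1}|\bigr).\label{eq:learned}
\end{equation}
This covers projected dual ascent, its optimistic variant, single-loop augmented Lagrangian rules and the PID rule of \cite{stooke}, with any bounded gains.

\begin{theorem}[Learned Multipliers]\label{thm:learned}
Let $m\ge3$ and let Assumptions~\ref{asm:gen} and~\ref{asm:step} hold. For all but finitely many $d$, every run of \eqref{eq:update} with a learned multiplier and $\pi_t\to\pi^*$ satisfies
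\[
\limsup_{t\to\infty}\frac{T_t^2}{\alpha_t}\,|\delta_t|>0 .
\]
\end{theorem}

The multiplier that holds the policy on the boundary drifts at the scale $1/T_t$. A learned multiplier must incur a residual to follow this drift, while BSPG reads it from the gradients. A lagging critic introduces an error of the same order.

\begin{theorem}[Estimated Residual]\label{thm:critic}
Under Assumptions~\ref{asm:gen}--\ref{asm:entry}, BSPG with \eqref{eq:est}--\eqref{eq:critic} satisfies \eqref{eq:reward} and
\[
\lim_{t\to\infty}\frac{T_t^2}{\alpha_t}\,\delta_t=\Xcr .
\]
If $B\equiv0$ and the calibration term is removed, then \eqref{eq:law} holds.
\end{theorem}

With Monte Carlo targets, any loss of order is therefore caused by the calibration term itself.

\begin{theorem}[Restoring Feasibility]\label{thm:margin}
There is $\bar\sigma>0$ such that, for $0<\sigma\le\bar\sigma$ and under Assumptions~\ref{asm:gen}--\ref{asm:entry}, BSPG with the margin satisfies \eqref{eq:reward} and
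\[
\lim_{t\to\infty}T_t^2\delta_t=-\sigma W+\Xcr\lim_{t\to\infty}\alpha_t .
\]
In particular, all late iterates are feasible if $p>0$ or no critic is used. Without a critic, a feasible iterate at a time $t\ge t_0$ is followed only by feasible iterates.
\end{theorem}

\begin{remark}[Scope]
The results concern tabular softmax policies, exact gradients and expected critic updates. They are asymptotic, and we do not bound the time at which the sign settles. We do not claim that every initialization satisfies Assumption~\ref{asm:entry}, or that the sign persists under sampling noise. The logits diverge here, so the compactness hypothesis of \cite{fan} fails and we do not use their convergence theorem.
\end{remark}

\section{A Worked Example}
Take two states, $\gamma=\frac12$, $\mu_0=(\frac14,\frac34)$ and $P(\cdot|s,a)=(\frac34,\frac14)$. Then $x^\pi(s)=1$ for every policy. In each state, one action has zero reward and cost. The other has cost $1$ and reward $s\in\{1,2\}$. Use $\eta=1$, $\varepsilon=0$ and a small constant step $\alpha$.

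At $d=\frac12$ we have $s^*=2$, $\lambda^*=2$ and $\Xi=\frac12$. At $d=\frac32$ we have $s^*=1$, $\lambda^*=1$ and $\Xi=-\frac12$. In both cases $\kappa=\sqrt2/4$ and $f=(\frac12,-\frac12)$. For the critic, take $B=0$ and the normalized occupancy $\nu=(\frac12,\frac12)$. Since $Y-f$ is a constant vector, $\Xcr=(\nu-\mu_0)^\top f=\frac14$. The leading terms of $\delta_t$ are:
\begin{center}
\begin{tabular}{lcc}
\hline
Signal & $d=1/2$ & $d=3/2$\\
\hline
Exact & $+1/(\sqrt2\alpha^2t^3)$ & $-1/(\sqrt2\alpha^2t^3)$\\
Critic & $+1/(4\alpha t^2)$ & $+1/(4\alpha t^2)$\\
Exact, margin & $-\sigma/(2\alpha^2t^2)$ & $-\sigma/(2\alpha^2t^2)$\\
\hline
\end{tabular}
\end{center}
At $d=\frac32$, the estimator turns an eventually feasible method into an eventually infeasible one.

\section{Conclusion}
BSPG attracts policies from both sides of the constraint boundary. For tabular softmax policies its iterates nevertheless settle on one side, given by the sign of $\Xi$, and tight budgets select the infeasible side. With an exact residual, BSPG generically tracks the boundary one order more tightly than learned multipliers. A lagging critic can cancel that gain, and a vanishing margin makes the late iterates feasible without changing the leading term of the reward gap.

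\appendix
We treat the signals together by writing
\[
\dhat_t=\delta_t+\xi_t,\qquad \xi_t=\ell_t^\top e_t+\sigma\norm{\gp}^2,
\]
where $\ell_t=\mu_0-\nu_t$ and $\norm{\ell_t}_1\le2$. Norms of state-indexed vectors are maximum norms unless marked. We abbreviate $x_t=x^{\pi_t}$ and $B_t=B(\pi_t)$.

\subsection{Convergence and Decay of the Unused Actions}
\begin{lemma}\label{lem:conv}
For suitable $\bar\sigma$ and $\bar\alpha$, under Assumptions~\ref{asm:gen}--\ref{asm:entry} and for $0\le\sigma\le\bar\sigma$, we have $|\delta_t|\le D$ for all $t\ge t_0$. Moreover $\delta_t,\dhat_t,e_t\to0$, the policies converge to a vertex $\bar\pi$ of $X_d$, and $\lambda_t\to\bar\lambda(\bar\pi)$.
\end{lemma}
\pf Choose $D'>D$ still below the distance from $d$ to the deterministic costs. By Lemma~\ref{lem:vertex}(a), $\norm{\gc}$ is bounded away from zero on the compact set of policies with $|\delta|\le D'$. The softmax map has bounded derivatives. Hence, in this band, $J_r,V_c,\bar\lambda$ and $\gp$ are bounded together with their first two derivatives in $\theta$, and $\kappa_t$ is bounded above and away from zero. Below, $C$ denotes constants independent of the run.

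\emph{Invariance.} Suppose $|\delta_t|\le D$ and $\norm{e_t}\le D/4$. For small $\bar\sigma$ we have $|\xi_t|\le3D/4$, so $u_t$ is bounded. By \eqref{eq:normal} and \eqref{eq:critic},
\begin{align}
|\delta_{t+1}-\delta_t+\alpha_t\kappa_t\dhat_t|&\le C\alpha_t^2\norm{u_t}^2,\label{eq:crude}\\
\norm{e_{t+1}}&\le q\norm{e_t}+C\alpha_t\norm{u_t}.\label{eq:ecrude}
\end{align}
For small $\bar\alpha$ these give $|\delta_{t+1}|\le D-\alpha_t\kappa_tD/4+C\alpha_t^2\le D$ and $\norm{e_{t+1}}\le D/4$. The whole step stays in the band $|\delta|\le D'$.

\emph{Ascent.} Let $\Phi=J_r-\bar\lambda\delta-M\delta^2/2$. Since $\norm{u_t}\le\norm{\gp}+\eta|\delta_t|+\eta|\xi_t|$, for a large $M$ independent of $\sigma$,
\begin{align*}
\inner{\nabla\Phi}{u_t}
&=\norm{\gp}^2-\delta_t\inner{\nabla\bar\lambda}{u_t}+M\kappa_t\delta_t\dhat_t\\
&\ge\tfrac34\norm{\gp}^2+\delta_t^2-C\xi_t^2 .
\end{align*}
Put $\psi_t=\norm{\gp}^2+\delta_t^2$. For small $\bar\sigma$, the last line is at least $\psi_t/2-C\norm{e_t}^2$. Also $\norm{u_t}^2\le C(\psi_t+\norm{e_t}^2)$, and \eqref{eq:ecrude} gives $\norm{e_{t+1}}^2\le q\norm{e_t}^2+C\alpha_t^2\norm{u_t}^2$. For small $\bar\alpha$, the bounded quantity $\Phi(\theta_t)-\norm{e_t}^2$ therefore increases by at least $\alpha_t(\psi_t+\norm{e_t}^2)/4$ at each step. Thus
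\[
\sum_t\alpha_t\bigl(\psi_t+\norm{e_t}^2\bigr)<\infty .
\]

\emph{Limits.} It follows that $\alpha_tu_t\to0$, and then $e_t\to0$ by \eqref{eq:ecrude}. We have $|\psi_{t+1}-\psi_t|\le C\alpha_t$ and $\sum\alpha_t=\infty$. So $\psi_t\ge2\epsilon$ forces $\sum_{j\ge t}\alpha_j\psi_j\ge\epsilon^2/C$, which is impossible for large $t$. Hence $\psi_t\to0$ and $\dhat_t\to0$. By Lemma~\ref{lem:vertex}(b), every limit point of $\pi_t$ is a vertex of $X_d$. There are finitely many vertices and $\pi_{t+1}-\pi_t\to0$, so $\pi_t$ converges. Finally, \eqref{eq:mult} gives the limit of $\lambda_t$. \done

The next lemma holds for any rule that generates the multipliers.

\begin{lemma}\label{lem:decay}
Under Assumptions~\ref{asm:gen} and~\ref{asm:step}, suppose a run of \eqref{eq:update} converges to a vertex $\bar\pi$ of $X_d$ and $\lambda_t\to\bar\lambda(\bar\pi)$. Then $\bar\pi=\pi^*$ and
\begin{equation}
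T_t\,x_t(s,a)\,\Delta(s,a)\to k_s/m\quad\text{for }(s,a)\in\cN.\label{eq:decay}
\end{equation}
\end{lemma}
\pf Let $\bar\Delta=\bar\lambda A_c-A_r$ and $\bar x$ be evaluated at $\bar\pi$. Fix a state $s$ in which $\bar\pi$ uses $k<m$ actions. Put
\[
Z_t=\sum_ae^{\theta_t(s,a)},\qquad \tau_t=\sum_{j<t}\alpha_j/Z_j .
\]
By \eqref{eq:grad}, the logit of an unused action $a$ changes by
\[
-\alpha_tZ_t^{-1}e^{\theta_t(s,a)}\bigl(\bar x(s)\bar\Delta(s,a)+o(1)\bigr).
\]
This change tends to zero, so
\begin{multline}
e^{-\theta_{t+1}(s,a)}-e^{-\theta_t(s,a)}\\
=(\tau_{t+1}-\tau_t)\bigl(\bar x(s)\bar\Delta(s,a)+o(1)\bigr).\label{eq:clock}
\end{multline}

If $\tau_t$ were bounded, the unused logits would be bounded below. Their probabilities vanish, so the used logits would tend to $+\infty$. This contradicts the conservation of $\sum_a\theta_t(s,a)$. Hence $\tau_t\to\infty$. Since $e^{-\theta}>0$, \eqref{eq:clock} now forces $\bar\Delta(s,a)\ge0$. This holds at every unused pair, so $\bar\pi$ maximizes reward on $X_d$ by \eqref{eq:pd}. Thus $\bar\pi=\pi^*$.

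Summing \eqref{eq:clock} gives $e^{-\theta_t(s,a)}\sim x^*(s)\Delta(s,a)\tau_t$, that is,
\[
x_t(s,a)\Delta(s,a)\sim 1/(Z_t\tau_t).
\]
Each used logit equals $\log Z_t$ plus a convergent sequence. By conservation, $k\log Z_t-(m-k)\log\tau_t$ converges. So $Z_t\sim Z\tau_t^{m/k-1}$ for some $Z>0$, and in particular $\tau_{t+1}/\tau_t\to1$. Therefore
\[
T_t=\sum_{j<t}Z_j(\tau_{j+1}-\tau_j)\sim\frac kmZ\tau_t^{m/k}\sim\frac kmZ_t\tau_t,
\]
which proves \eqref{eq:decay}. \done

\subsection{One-Step Expansions}
\begin{lemma}\label{lem:step}
In the setting of Lemma~\ref{lem:conv}, for large $t$,
\begin{gather}
\delta_{t+1}=\delta_t-\alpha_t(\kappa+o(1))\dhat_t+\frac{\alpha_t^2}{2T_t^3}(\Xi+o(1)),\label{eq:dstep}\\
\Bigl\|V_c^{\pi_{t+1}}-V_c^{\pi_t}+\frac{\alpha_t}{T_t^2}Y\Bigr\|
\le C_0\alpha_t|\dhat_t|+o\Bigl(\frac{\alpha_t}{T_t^2}\Bigr),\label{eq:vstep}\\
\norm{\gp}^2=(W+o(1))T_t^{-2}+o(1)\dhat_t,\label{eq:gstep}
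\end{gather}
where $C_0=1+\kappa/((1-\gamma)x^*(s^*))$.
\end{lemma}
\pf Write $T=T_t$ and $b_t=u_t(s^*,a_+)-u_t(s^*,a_-)$. By \eqref{eq:decay}, on $\cN$,
\begin{equation}
Tu_t(s,a)\to-\frac{k_s}{m},\quad
T\gc(s,a)\to\frac{k_s}{m}\frac{A_c^*(s,a)}{\Delta(s,a)}.\label{eq:unused}
\end{equation}
The entries of $u_t$ sum to zero in each state. So at used pairs,
\begin{equation}
u_t(s,a)=\frac{m-k_s+o(1)}{mT}+O(|b_t|).\label{eq:used}
\end{equation}
Choose a used action $a_s$ in each state, with $a_{s^*}=a_-$. Let $v(s,a)=u_t(s,a)-u_t(s,a_s)$. Steps along $u_t$ and $v$ produce the same policy, and on $\cN$,
\begin{equation}
v(s,a)=-\frac{1+o(1)}{T}+\frac{b_t}{2}\mathbf 1\{s=s^*\}.\label{eq:v}
\end{equation}
By \eqref{eq:normal},
\[
-\kappa_t\dhat_t=\sum_{\cN}\gc(s,a)v(s,a)+\gc(s^*,a_+)b_t .
\]
The sum is $O(T^{-2}+|b_t|/T)$, and $\gc(s^*,a_+)$ has a nonzero limit. Hence
\begin{equation}
b_t=O(|\dhat_t|+T^{-2}).\label{eq:b}
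\end{equation}
Now \eqref{eq:gstep} follows from \eqref{eq:unused}, \eqref{eq:used} and $\gp=u_t+O(|\dhat_t|)$, because $(m-k_s)k_s^2+k_s(m-k_s)^2=m^2W_s$.

Let $F$ be $J_c$ or a component of $V_c$. Near $\pi^*$ it is a smooth function of the odds $\omega(s,a)=\pi(a|s)/\pi(a_s|s)$, $a\ne a_s$, including where odds vanish. Also $\partial F/\partial\theta=\omega\,\partial F/\partial\omega$. One step changes each odds by
\[
\omega(e^{\alpha_tv}-1)=\omega\bigl(\alpha_tv+\tfrac12\alpha_t^2v^2(1+o(1))\bigr).
\]
Since $\omega=O(1/T)$ on $\cN$, all these changes are $O(\alpha_t(T^{-2}+|b_t|))$. Expand $F$ to first order in $\omega$, with quadratic remainder. Using \eqref{eq:v}, \eqref{eq:b} and $\dhat_t\to0$, we obtain
\begin{multline}
F(\pi_{t+1})-F(\pi_t)=\alpha_t\inner{\nabla F}{u_t}
+\frac{\alpha_t^2}{2T^2}\sum_{\cN}\frac{\partial F}{\partial\theta(s,a)}\\
+\alpha_t^2\,o\bigl(T^{-3}+|\dhat_t|\bigr).\label{eq:taylor}
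\end{multline}
For $F=J_c$, the sum is $(\Xi+o(1))/T$ by \eqref{eq:unused}. This proves \eqref{eq:dstep}.

The derivative of $V_c$ along $u_t$ is $(I-\gamma P_{\pi_t})^{-1}$ applied to the vector with entries $R_s/x_t(s)$, where $R_s=\sum_a\gc(s,a)v(s,a)$. For $s\ne s^*$, \eqref{eq:unused} and \eqref{eq:v} give $R_s=-(\Xi_s+o(1))/T^2$. Since $\sum_sR_s=-\kappa_t\dhat_t$,
\[
R_{s^*}=-(\Xi_{s^*}-\Xi+o(1))/T^2-\kappa_t\dhat_t .
\]
The sum in \eqref{eq:taylor} is $O(1/T)$, so \eqref{eq:vstep} follows. \done

We solve these recursions with a coupled version of Chung's lemma \cite{chung}.

\begin{lemma}\label{lem:track}
Let $h_t>0$ with $h_t/h_{t+1}=1+o(\alpha_t)$. Let $\ell_t\to\ell$ and $B_t\to B$, with $\norm{\ell_t}_1\le2$ and $\norm{B_t}_\infty\le q<1$. For a scalar $\zeta$ and a vector $y$, put $\varrho_t=\delta_t+\ell_t^\top e_t+\zeta h_t$, and suppose that for large $t$
\begin{gather*}
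\delta_{t+1}=\delta_t-\alpha_t(\kappa+o(1))\varrho_t+o(\alpha_th_t),\\
\norm{e_{t+1}-B_te_t-h_ty}\le C_1\alpha_t|\varrho_t|+o(h_t).
\end{gather*}
If eventually $\alpha_t\le\bar\alpha$, with $\bar\alpha$ small in terms of $\kappa,q,C_1$, then $\delta_t/h_t\to-\zeta-\ell^\top(I-B)^{-1}y$.
\end{lemma}
\pf Let $\tilde\delta_t$ be $\delta_t/h_t$ minus the claimed limit, and let $\tilde e_t=e_t/h_t-(I-B)^{-1}y$. Then $\varrho_t/h_t=\tilde\delta_t+\ell_t^\top\tilde e_t+o(1)$. With $q'=(1+q)/2$, for small $\bar\alpha$ and large $t$,
\begin{align*}
|\tilde\delta_{t+1}|&\le\bigl(1-\tfrac{\alpha_t\kappa}2\bigr)|\tilde\delta_t|
+\tfrac{\alpha_t\kappa}2\bigl(6\norm{\tilde e_t}+o(1)\bigr),\\
\norm{\tilde e_{t+1}}&\le q'\norm{\tilde e_t}+\tfrac{1-q'}{12}|\tilde\delta_t|+o(1).
\end{align*}
From some time on, every box $\{|\tilde\delta|\le8R,\ \norm{\tilde e}\le R\}$ with $R\ge1$ is invariant. So both sequences are bounded. Since $\sum\alpha_t=\infty$, taking upper limits gives
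\[
\limsup|\tilde\delta_t|\le6\limsup\norm{\tilde e_t}\le\tfrac12\limsup|\tilde\delta_t| .
\]
Hence $\tilde\delta_t\to0$. \done

\subsection{Proof of Theorems~\ref{thm:side}, \ref{thm:critic} and~\ref{thm:margin}}
Each $h_t$ below satisfies $h_t/h_{t+1}=1+O(1/t)$, and $1/t=o(\alpha_t)$ because $p<1$.

\emph{Exact residual.} By \eqref{eq:dstep}, Lemma~\ref{lem:track} applies with $h_t=\alpha_t/T_t^3$, $\zeta=-\Xi/(2\kappa)$, $e_t=0$ and $y=0$. This proves \eqref{eq:law}.

\emph{Critic.} By \eqref{eq:critic}, $e_{t+1}=B_te_t-(V_c^{\pi_{t+1}}-V_c^{\pi_t})$. By \eqref{eq:dstep} and \eqref{eq:vstep}, the lemma applies with $h_t=\alpha_t/T_t^2$, $\zeta=0$ and $y=Y$. The limit is $\Xcr$.

If $B\equiv0$ and $\nu\equiv0$, then $\dhat_t=\delta_{t-1}$. Apply the lemma to the scalar error $\delta_{t-1}-\delta_t$ in place of $e_t$, with $\ell=1$, $B=0$, $y=0$, $h_t=\alpha_t/T_t^3$ and $\zeta=-\Xi/(2\kappa)$. Both hypotheses follow from \eqref{eq:dstep}, and we recover \eqref{eq:law}.

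\emph{Margin.} Take $h_t=T_t^{-2}$ and $\zeta=\sigma W$. Take $y=Y\lim\alpha_t$ with a critic and $y=0$ without one. By \eqref{eq:gstep}, $\dhat_t=(1+o(1))\varrho_t+o(h_t)$. The hypotheses again follow from \eqref{eq:dstep} and \eqref{eq:vstep}, and the lemma gives the stated limit.

Without a critic, suppose $-D\le\delta_t\le0$. Since $\norm{u_t}^2\le C(\norm{\gp}^2+|\delta_t|)$, \eqref{eq:crude} gives
\[
\delta_{t+1}\le(1-\alpha_t\kappa_t-C\alpha_t^2)\delta_t-\alpha_t(\sigma\kappa_t-C\alpha_t)\norm{\gp}^2 .
\]
This is nonpositive for small $\bar\alpha$.

\emph{Reward.} In all cases $\delta_t=O(T_t^{-2})$. So \eqref{eq:gap} and \eqref{eq:decay} give \eqref{eq:reward}. \done

\subsection{Proof of Theorem~\ref{thm:learned}}
Write $x^\pm=x^*(s^*,a_\pm)$ and $P^\pm=P(\cdot|s^*,a_\pm)$. Let $H$ be $(I-\gamma P_{\pi^*})^{-1}$ applied to the vector with entries $W_s/x^*(s)$, and define
\[
\Lambda=\gamma(P^+-P^-)^\top H+\frac{m-2}{m}\Bigl(\frac1{x^+}-\frac1{x^-}\Bigr).
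\]
For each of the finitely many possible supports of $\pi^*$, $\Lambda$ is a rational function of the mixing probability. Its first term is bounded. Its second is unbounded, since $m\ge3$. So $\Lambda$ vanishes at only finitely many policies, and we exclude their costs as values of $d$.

Suppose that $\delta_t=o(\alpha_t/T_t^2)$. Since $\sum_{j\ge t}\alpha_j/T_j^2=O(1/T_t)$, \eqref{eq:learned} gives $\lambda_t=\lambda_\infty+o(1/T_t)$ for some $\lambda_\infty$. Put $u^\pm_t=u_t(s^*,a_\pm)$ and $b_t=u_t^+-u_t^-$. The difference of the two mixed logits converges, so $\sum\alpha_tb_t$ converges. As $b_t\to2(\lambda^*-\lambda_\infty)\gc^*(s^*,a_+)$, this forces $\lambda_\infty=\lambda^*$. Hence Lemma~\ref{lem:decay} applies.

Let $L=r-\lambda^*c$. Applying \eqref{eq:pd} from each initial state and using \eqref{eq:decay},
\[
V_L^{\pi_t}-V_L^*=-(H+o(1))/T_t .
\]
The two mixed actions have equal $L$-advantage at $\pi^*$, and $\lambda_t-\lambda^*=o(1/T_t)$. So, with $x_t^\pm=x_t(s^*,a_\pm)$,
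\[
\frac{u_t^+}{x_t^+}-\frac{u_t^-}{x_t^-}=-\frac{\gamma(P^+-P^-)^\top H+o(1)}{T_t}.
\]
By \eqref{eq:decay} and the zero sum of $u_t$ in the state $s^*$,
\[
u_t^\pm=\frac{m-2+o(1)}{mT_t}\pm\frac{b_t}2 .
\]
Combining the last two displays gives
\[
T_tb_t\to-\frac{2\Lambda}{1/x^++1/x^-}\ne0 .
\]
Since $\sum\alpha_t/T_t=\infty$, the series $\sum\alpha_tb_t$ diverges, a contradiction. \done

\end{document}
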